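# Hybrid LQG Mean Field Games with Switching Manifolds: Random Switching Times and the Limits of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large linear quadratic Gaussian (LQG) games whose discrete state changes when the empirical mean field first reaches one of finitely many switching manifolds. The individual noises are nondegenerate, the controls can steer the switching functions independently, and equilibrium strategies have uniformly linear growth. We show that the limits of closed-loop approximate Nash equilibria are exactly the solutions of a hybrid forward-backward system in which the mean field may slide along a manifold and switch at a random time. Under a dissipativity condition, solutions exist on every horizon. We then show that any limit of decentralized approximate equilibria, tested against fully informed deviations, is a mixture of solutions whose first switching time is deterministic. For one manifold and affine couplings, such decentralized equilibria exist if and only if there is a deterministic solution. In a scalar tracking game the solution is unique and its switching time has an explicit continuous law, so decentralized $\epsilon$-Nash equilibria do not exist for small $\epsilon$ and large populations.

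## 1 Introduction

Mean Field Game (MFG) theory [11,16] replaces a game among many weakly coupled agents by a control problem and a consistency condition. Without common noise, its usual conclusion has two parts. The mean field is a deterministic path, and agents who respond to this path with local information form an $\epsilon$-Nash equilibrium, even against a deviator who observes everybody.

Hybrid control theory distinguishes controlled switchings, which an agent decides, from autonomous switchings, which occur on arrival at a manifold [20]. Firoozi, Pakniyat and Caines [8] combined the two theories for controlled switchings. They worked with LQG systems whose switching and stopping times are state-invariant, that is, deterministic, and they listed switching manifolds as an open direction.

A manifold may lie in the state space of an individual. This is the case mentioned in [8], and it is related to games with absorption [4]. It may also lie in the space of the mean field, as for a circuit breaker, a tariff triggered by aggregate load, or a tipping point. We treat this second case, in which averaging does not remove the discontinuity: near a tangency, a perturbation of size $1/N$ can change the dynamics of all $N$ agents.

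We allow any number of subpopulations and manifolds. We assume nondegenerate noise, a rank condition on the switching functions, and a uniform linear growth bound on equilibrium strategies. There is no strategic major agent. The contributions are as follows.

- The limits of closed-loop approximate Nash equilibria are characterized, in both directions, by finite-dimensional hybrid equations. The law of the switching times is one of the unknowns (Theorem 2).
- Under a dissipativity condition, these equations have a solution on every horizon (Theorem 3).
- If decentralized approximate equilibria exist, then some solution has a deterministic first switching time (Theorem 4). For one manifold and affine couplings, the existence of a deterministic solution is necessary and sufficient (Corollary 5). Thus state-invariance, which defines a tractable class in [8], is here the exact condition for the usual $\epsilon$-Nash property.
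- For a scalar game the unique solution is computed, and both parts of the usual conclusion fail (Theorem 6).

Times determined by the mean field appear in the meeting model of [10] and in the bubble model of Tangpi and Wang [22]. In [22] a running minimum is compared with a strictly increasing threshold, so the time depends continuously on the mean field. Bayraktar, Ekren and He [2] study a shutdown triggered by the surviving mass, for a central planner.

The closed-loop limit theorems of Lacker [14], Lacker and Le Flem [15] and Djete [7] are the models for Theorem 2. They assume coefficients that are continuous in the population distribution, and so exclude switching manifolds. Random limits also occur in [6,17], as mixtures of deterministic solutions. In our example there is no deterministic solution to mix.

Several ideas are borrowed. Leaving the outcome at a discontinuity to the equilibrium follows Simon and Zame [21], and allowing either flow or jump at a tangency follows [9]. That few agents are pivotal under independent noise is the theme of [1,14]; see [18] for an approach through backward equations. Existence through finite trees follows [5], and implementation through public signals follows [7,15].

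Section 2 records single-agent facts and Section 3 formulates the game. Section 4 states the limit equations and the main results. Section 5 presents the example and Section 6 concludes. The main proofs are in the appendices.

## 2 Single-Agent LQG Systems with a Random Discrete State

The horizon $T$ is finite. We write $\|x\|_t=\sup_{r\le t}|x(r)|$, $\|x\|=\|x\|_T$ and $|x|_P^2=x^\top Px$. The constant $C$ may change from line to line. Given a filtration $(\mathcal F_t)$ satisfying the usual conditions, $dX\doteq a\,dt$ means that $X-\int_0^\cdot a\,dt$ is a càdlàg martingale.

For bounded adapted $\tilde A$ and square integrable data, the equation
$$dp\doteq-(\tilde A^\top p+\varphi)\,dt,\qquad p_T=\bar\varphi,\tag{1}$$
has the unique solution $p_t=\mathbb E[Y_t|\mathcal F_t]$, where $-\dot Y=\tilde A^\top Y+\varphi$ and $Y_T=\bar\varphi$ pathwise.

Let $Q$ be an adapted càdlàg process with finitely many values $q$. Take matrices $A_q$, $B_q$, $P_q\ge0$, $R_q>0$, $\bar P\ge0$, and set $M_q=B_qR_q^{-1}B_q^\top$. The following lemma is a form of Bismut's theorem [3].

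**Lemma 1.** *There is an adapted process $\Pi$ such that*
$$d\Pi\doteq-(A_Q^\top\Pi+\Pi A_Q+P_Q-\Pi M_Q\Pi)\,dt,\qquad \Pi_T=\bar P,\tag{2}$$
*and $0\le\Pi\le CI$, where $C$ depends only on $T$ and the matrices.*

*Proof.* Replace $M$ by $\tilde M=\lambda(|\Pi|)M$, where $\lambda$ is a compactly supported Lipschitz function with values in $[0,1]$. The equation becomes Lipschitz, and Picard iteration gives a bounded symmetric solution.

Its drift has the form $-(\tilde A^\top\Pi+\Pi\tilde A+\tilde P)$. With $\Psi$ the transition matrix of $\tilde A$,
$$\Pi_t=\mathbb E\Big[\Psi(T,t)^\top\bar P\Psi(T,t)+\int_t^T\Psi(r,t)^\top\tilde P_r\Psi(r,t)\,dr\,\Big|\,\mathcal F_t\Big].$$
The choice $\tilde A=A$, $\tilde P=P-\Pi\tilde M\Pi$ gives an upper bound independent of $\lambda$. The choice $\tilde A=A-\tilde M\Pi$, $\tilde P=P+\Pi\tilde M\Pi$ gives $\Pi\ge0$. Now take $\lambda=1$ on a large enough interval. $\square$

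## 3 Hybrid LQG Games with Switching Manifolds

### 3.1 Problem Description and Discrete States

There are $N$ agents, divided into subpopulations $\mathcal I_1,\dots,\mathcal I_K$ of sizes $N_k$, with $N_k/N\to\pi_k>0$. Agent $i$ has state $x_i\in\mathbb R^n$. The empirical mean field $z^N\in\mathbb R^{Kn}$ has blocks $z^{N,k}=N_k^{-1}\sum_{i\in\mathcal I_k}x_i$.

The switching manifolds are the zero sets of the components of $g:\mathbb R^{Kn}\to\mathbb R^L$. The switching times and the discrete state are
$$\theta_l^N=\inf\{t:g_l(z^N_t)\ge0\}\wedge T,\qquad Q^N_t=\{l:\theta^N_l\le t\}.\tag{3}$$
Thus $Q^N$ climbs the lattice of subsets of $\{1,\dots,L\}$. For $L=3$ this is the lattice of [8]. The value $\theta^N_l=T$ has the same effect as no switching.

### 3.2 Dynamics and Costs: Finite Population

For $i\in\mathcal I_k$, writing $Q=Q^N_t$,
$$dx_i=\big(A^k_Qx_i+B^k_Qu_i+f^k_Q(z^N)\big)dt+D^kdw_i,\tag{4}$$
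$$J_i=\mathbb E\Big[\tfrac12|x_i(T)-\bar\Phi^k(z^N_T)|^2_{\bar P^k}+\int_0^T\Big(\tfrac12|x_i-\Phi^k_Q(z^N)|^2_{P^k_Q}+\tfrac12|u_i|^2_{R^k_Q}+\ell^k_Q(z^N)\Big)dt\Big].\tag{5}$$
The $w_i$ are independent standard Wiener processes in $\mathbb R^n$. Symbols without the superscript $k$ denote block-diagonal matrices and stacked functions. In computations about a single agent they denote the block of that agent's subpopulation.

**Assumption 1.** (i) $D^k$ is invertible, $R^k_q>0$, and $P^k_q,\bar P^k\ge0$. (ii) The couplings $f_q,\Phi_q,\bar\Phi$ are Lipschitz. Each $\ell^k_q$ is nonnegative and continuous, with at most quadratic growth. (iii) The initial states are independent Gaussian vectors, independent of the noises, whose law depends only on the subpopulation. Their stacked mean $m$ satisfies $g_l(m)<0$ for all $l$.

**Assumption 2.** The Jacobian $\nabla g$ is bounded and Lipschitz. For each $q$, the matrix $\nabla g(z)B_q$ has a right inverse $\Lambda_q(z)$ that is bounded and Lipschitz in $z$.

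For hyperplanes $g(z)=Ez-b$, Assumption 2 says that every $EB_q$ has full row rank.

### 3.3 Admissible Strategies

Let $S_t=N^{-1}\sum_j\|x_j\|_t$. A *strategy* is a progressively measurable functional of the paths of all the states such that, for some *growth constant* $\kappa$,
$$|u_i(t)|\le\kappa(1+\|x_i\|_t+S_t).$$
No continuity or symmetry is required. By Girsanov's theorem and Beneš's criterion [13, Section 3.5], every profile determines a unique law for (3)–(4), and these laws are equivalent. We let $(\mathcal F_t)$ be the augmented filtration of the states.

A strategy is *decentralized* if it is a functional of the paths of $x_i$ and $Q^N$ alone and $|u_i(t)|\le\kappa(1+\|x_i\|_t)$.

A profile is *$\epsilon$-Nash* if no agent can lower its cost by more than $\epsilon$ with any other strategy. As in [8], the deviator may observe all the states.

An *asymptotic Nash sequence* is a sequence of $\epsilon_N$-Nash profiles with a common growth constant, where $\epsilon_N\to0$ along a sequence of population sizes tending to infinity. Its *limits* are the weak limit points of the laws of $(\theta^N,z^N)$ on
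$$\mathcal X=[0,T]^L\times C([0,T];\mathbb R^{Kn}).$$

## 4 Hybrid Mean Field Game Approach

### 4.1 Hybrid Consistency Equations

Set $\varphi_q(z)=P_q(z-\Phi_q(z))$ and $\bar\varphi(z)=\bar P(z-\bar\Phi(z))$. For $(\theta,z)\in\mathcal X$, let $Q_t=\{l:\theta_l\le t\}$ and define $Y$ by
$$-\dot Y=A_Q^\top Y+\varphi_Q(z),\qquad Y_T=\bar\varphi(z_T).\tag{6}$$
Let $\mathcal G^\circ_t$ be generated by $z_{\cdot\wedge t}$ and the variables $\theta_l\wedge t$. Given a law on $\mathcal X$, let $(\mathcal G_t)$ be the usual augmentation.

**Definition.** A law $\mu$ on $\mathcal X$ is a *hybrid mean field equilibrium* (HMFE) if $\|z\|$ is essentially bounded and, almost surely,
$$z_t=m+\int_0^t\big(A_Qz+f_Q(z)-M_Qp\big)dr,\qquad p_t=\mathbb E[Y_t|\mathcal G_t],\tag{7}$$
$$g_l(z_t)\le0\ \text{ for }t\le\theta_l,\qquad (T-\theta_l)\,g_l(z_{\theta_l})=0,\qquad 1\le l\le L.\tag{8}$$
It is *deterministic* if $\mu$ is a point mass.

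Condition (8) allows a switching only on the manifold, and forces it before the mean field passes through. When the mean field touches the manifold or slides along it, the switching probability is left to the equilibrium.

**Remark.** In single-agent hybrid control, the adjoint jumps at an autonomous switching by a multiple of the normal to the manifold [20]. No such multiplier appears in (6)–(8), and the free unknown is instead the law of $\theta$. The costs $\ell^k_q$ do not appear either, however large the damage they attach to a switching.

### 4.2 $\epsilon$-Nash Equilibria

**Theorem 2 (Limits of $\epsilon$-Nash equilibria).** *Let Assumptions 1 and 2 hold.*

*(i) For every asymptotic Nash sequence, the laws of $(\theta^N,z^N)$ are tight and every limit is an HMFE.*

*(ii) Every HMFE is the limit of an asymptotic Nash sequence in which agent $i$ observes only $x_i$ and $z^N$. If the HMFE is deterministic, the strategies can be taken decentralized.*

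*Proof.* See Appendices A and B.

Linear mean field equations can be unsolvable even without switching, so existence needs a further condition.

**Assumption 3 (Dissipativity).** There are $c>0$ and $C$ such that, for all $q,z,p$,
$$z^\top\varphi_q(z)-p^\top f_q(z)+(1-c)|p|^2_{M_q}\ge-C(1+|z|+|p|),\qquad z^\top\bar\varphi(z)\ge-C(1+|z|).$$

This holds when the couplings are bounded. It also holds when $f_q$ is bounded, $\Phi_q$ and $\bar\Phi$ are affine with linear parts $H_q$ and $\bar H$, and the symmetric parts of $P_q(I-H_q)$ and $\bar P(I-\bar H)$ are positive semidefinite.

**Theorem 3 (Existence).** *Under Assumptions 1–3, an HMFE exists for every $T$. Hence asymptotic Nash sequences exist.*

*Proof.* See Appendix C.

### 4.3 Decentralization and State-Invariance

The agents in Theorem 2(ii) use the fluctuations of $z^N$ to draw public random signals. The next theorem describes what is possible without them. With decentralized strategies, a fully informed agent can see the first switching coming, so its randomness cannot support an equilibrium.

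**Theorem 4 (Decentralized limits).** *Let Assumptions 1 and 2 hold, let $\mu$ be a limit of a decentralized asymptotic Nash sequence, and let $\tau=\min_l\theta_l$. Then $z$ coincides on $[0,\tau]$ with a deterministic path. Moreover, $\mu(\,\cdot\,|\,\tau=t_0)$ is an HMFE for almost every $t_0$ under the law of $\tau$.*

*Proof.* See Appendix D.

**Corollary 5.** *Let Assumptions 1 and 2 hold, with $L=1$ and affine $f_q,\Phi_q,\bar\Phi$. A decentralized asymptotic Nash sequence exists if and only if a deterministic HMFE exists.*

*Proof.* Sufficiency is Theorem 2(ii). Conversely, Theorems 2(i) and 4 give an HMFE in which $\theta$ and $z|_{[0,\theta]}$ are deterministic. Equations (6)–(7) are then affine with deterministic coefficients, so $(\theta,\mathbb Ez)$ satisfies (6)–(8). $\square$

## 5 A Solvable Example

Take $K=L=n=1$, $m=0$, $\sigma>0$ and $g(z)=z-b$, with
$$dx_i=u_i\,dt+\sigma\,dw_i,\qquad J_i=\tfrac12\mathbb E\int_0^T\big((x_i-\Phi_Q)^2+u_i^2\big)dt.$$
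The set point $\Phi_Q$ equals $\alpha$ until the population average reaches $b$, and equals $\beta$ afterwards. The switching is the only coupling. Suppose that
$$\beta<b,\qquad 0<b<\alpha\,(1-1/\cosh T),$$
and define $t^*\in(0,T)$ and $\gamma>0$ by
$$\cosh t^*=\frac{\alpha}{\alpha-b},\qquad\gamma=\frac{\alpha-b}{b-\beta}.$$

**Theorem 6.** *This game has exactly one HMFE. Up to the switching time its mean field is*
$$z^*_t=\alpha-(\alpha-b)\cosh\big((t^*-t)^+\big),$$
*and afterwards $\dot z=-\tanh(T-t)(z-\beta)$. The switching time has the law*
$$\mu(\theta>t)=\Big(\frac{\sinh(T-t)}{\sinh(T-t^*)}\Big)^{\gamma},\qquad t^*\le t\le T.\tag{9}$$
*Asymptotic Nash sequences exist, and along each of them $\theta^N$ converges in distribution to (9). For every $\kappa$ there is $\epsilon_0>0$ such that, for all large $N$, no decentralized profile with growth constant $\kappa$ is $\epsilon_0$-Nash.*

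*Proof.* See Appendix E.

The mean field reaches the threshold with zero velocity and stays there until the switching. The risk of a switching exactly offsets the pull towards $\alpha$. For $\gamma=1$, the variable $\sinh(T-\theta)$ is uniformly distributed. The limit is random although the game has no common noise, and its law does not depend on $\sigma$.

## 6 Conclusions

Under Assumptions 1 and 2 and the growth bound on strategies, the large population limit of a game with mean field switching manifolds is described by (6)–(8). Its switching times may have to be random, and this can rule out decentralized $\epsilon$-Nash equilibria. The analysis does not cover a strategic major agent, state jumps or degenerate noise. Theorem 4 concerns only the first switching, and a full criterion for decentralization with several manifolds remains open.

## Appendix A. Proof of Theorem 2(i)

Constants may depend on $\kappa$ but not on $N$. For any profile with growth constant $\kappa$, Gronwall's lemma gives
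$$\|z^N\|\le CS_T\le C\Big(1+\frac1N\sum_j(|x_j(0)|+\|w_j\|)\Big),\tag{A.1}$$
$$\|x_i\|\le C(1+S_T+|x_i(0)|+\|w_i\|),\qquad\mathbb E[S_T|\mathcal F_t]\le C(1+S_t).\tag{A.2}$$
In particular, all moments of $\|x_i\|$ and $S_T$ are bounded uniformly in $i$ and $N$.

### A.1 Near-equilibria are nearly affine

Fix an $\epsilon$-Nash profile with law $\mathbb P$, and evaluate all coefficients at $(Q^N,z^N)$. For each subpopulation, let $\Pi$ solve (2) under $\mathbb P$, and define $s$ and $\psi$ by
$$ds\doteq-\big((A-M\Pi)^\top s+\Pi f-P\Phi\big)dt,\qquad s_T=-\bar P\bar\Phi,$$
$$d\psi\doteq-\big(\tfrac12|\Phi|_P^2+\ell+s^\top f-\tfrac12|s|_M^2+\tfrac12\operatorname{tr}(D^\top\Pi D)\big)dt,\qquad\psi_T=\tfrac12|\bar\Phi|^2_{\bar P}.$$
By (1) and (A.2), $|s_t|\le C(1+S_t)$. Hence
$$\hat u_i=-R^{-1}B^\top(\Pi x_i+s)$$
has a version that is a strategy with growth constant $C$. Put $\Delta_i=u_i-\hat u_i$.

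Since $D$ is invertible, the $w_j$ have the martingale representation property in $(\mathcal F_t)$. Write the martingale part of $(\Pi,s,\psi)$, for all subpopulations together, as $\sum_j\int Z_j\,dw_j$. It is bounded in $L^2$, so
$$\sum_{j=1}^N\mathbb E\int_0^T|Z_j|^2dt\le C.\tag{A.3}$$
This inequality bounds the total influence of the agents. It requires no continuity of the switching times.

**Lemma A.1.** *For every $\rho\ge1$,*
$$\frac1N\sum_i\mathbb E\int_0^T|\Delta_i|^2dt\le C(\epsilon+\rho^{-2})+C_\rho N^{-1/2}.$$

*Proof.* Let agent $i$ use a strategy $v$ with $|v-u_i|\le\rho$, and let $\mathbb P^v$ be the resulting law. Its density with respect to $\mathbb P$ is the stochastic exponential of $\int(D^{-1}B(v-u_i))^\top dw_i$, whose fourth moment is at most $C_\rho$.

Apply Itô's formula under $\mathbb P^v$ to $V=\frac12x_i^\top\Pi x_i+x_i^\top s+\psi$, whose value at $T$ is the terminal cost. Completing the square gives
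$$J_i(v,u_{-i})=\mathbb EV_0+\tfrac12\mathbb E^v\!\int_0^T|v-\hat u_i|_R^2\,dt+\mathbb E^v\!\int_0^Te\,dt.\tag{A.4}$$
The term $e$ collects the covariation of $x_i$ with $(\Pi,s)$ and the drift that $(\Pi,s,\psi)$ acquires under $\mathbb P^v$. Both involve only $Z_i$, and
$$|e|\le C\rho(1+|x_i|^2)|Z_i|.$$
By Hölder's inequality under $\mathbb P$, the last term of (A.4) is at most $C_\rho(\mathbb E\int|Z_i|^2dt)^{1/2}$ in absolute value. The same estimate and the Burkholder–Davis–Gundy inequality show that the stochastic integrals dropped in (A.4) have mean zero.

Use (A.4) first with $v=u_i$. Then use it with the strategy equal to $\hat u_i$ where $|\Delta_i|\le\rho$ and to $u_i$ elsewhere. The growth constant of this second strategy does not depend on $\rho$. Its quadratic term in (A.4) is therefore at most $C\rho^{-2}\mathbb E^v\int|\Delta_i|^4dt\le C\rho^{-2}$. The $\epsilon$-Nash inequality yields
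$$\mathbb E\int_0^T|\Delta_i|^2dt\le C(\epsilon+\rho^{-2})+C_\rho\Big(\mathbb E\int_0^T|Z_i|^2dt\Big)^{1/2}.$$
Average over $i$, and apply the Cauchy–Schwarz inequality and (A.3). $\square$

### A.2 A closure lemma

The next lemma holds for arbitrary Lipschitz $f_q,\varphi_q,\bar\varphi$.

**Lemma A.2.** *Let $(\theta^N,z^N)$ be random elements of $\mathcal X$ on filtered spaces. Suppose that the $\theta_l^N$ are stopping times, $z^N$ is adapted, and $\sup_N\mathbb E\|z^N\|^2<\infty$. Define $Y^N$ by (6), and assume that*

*(a) $z^N_t=m+\int_0^t\big(A_{Q^N}z^N+f_{Q^N}(z^N)-M_{Q^N}\mathbb E[Y^N_r|\mathcal F_r]\big)dr+e^N_t$, with $\mathbb E\|e^N\|\to0$;*

*(b) $\max_{t\le\theta_l^N}g_l(z^N_t)^++(T-\theta^N_l)|g_l(z^N_{\theta^N_l})|\to0$ in probability for each $l$.*

*Then the laws are tight and every limit satisfies (7)–(8). Suppose also that $\Gamma^N$ is continuous and adapted, and $(\theta^N,z^N,\Gamma^N)\Rightarrow(\theta,z,\Gamma)$. Then (7) remains true when the past of $\Gamma$ is added to $\mathcal G_t^\circ$.*

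*Proof.* The derivative of $z^N-e^N$ is bounded in $L^2(dt\times d\mathbb P)$. Hence the laws are tight, and every limit has absolutely continuous paths. The expression in (b) is continuous on $\mathcal X$, so (8) holds in the limit.

The functional
$$X_t=z_t-m-\int_0^t\big(A_Qz+f_Q(z)-M_QY\big)dr$$
is continuous on $\mathcal X$, with linear growth in $\|z\|$. Let $t<t'$, and let $\chi$ be a bounded continuous function of $(z_{\cdot\wedge t},\theta\wedge t)$. By (a), the expectation of $\chi\,(X_{t'}-X_t)$ at $(\theta^N,z^N)$ tends to zero. By uniform integrability, the limit satisfies
$$\mathbb E[\chi\,(X_{t'}-X_t)]=0.\tag{A.5}$$
By a monotone class argument and the continuity of $X$, this extends to bounded $\mathcal G_t$-measurable $\chi$. Replacing $Y$ by $p$ in $X$ therefore gives a martingale. This martingale is continuous, has finite variation and starts at zero, so it vanishes. This is (7). For the last assertion, let $\chi$ depend also on $\Gamma_{\cdot\wedge t}$. $\square$

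### A.3 Conclusion

Let $\bar\Delta$ stack the subpopulation averages of the $\Delta_i$. Along an asymptotic Nash sequence, $\bar\Delta\to0$ in $L^2(dt\times d\mathbb P)$ by Lemma A.1.

Put $p^N=\Pi z^N+s$. The drift of $z^N$ is $Az^N+f-Mp^N+B\bar\Delta$. Its martingale part and $z^N_0-m$ are $O(N^{-1/2})$ in $L^2$. Itô's formula gives
$$dp^N\doteq-\big(A^\top p^N+\varphi(z^N)\big)dt+(\Pi B\bar\Delta+c^N)\,dt,\qquad p^N_T=\bar\varphi(z^N_T).$$
Here $c^N$ comes from the covariation of $\Pi$ and $z^N$, and $|c^N|\le CN^{-1}\sum_j|Z_j|$. By (A.3), $c^N\to0$ in $L^2$.

It follows from (1) that $p^N_t-\mathbb E[Y^N_t|\mathcal F_t]\to0$ in $L^2(dt\times d\mathbb P)$, which gives (a). The expression in (b) vanishes when all $g_l(z^N_0)<0$, an event whose probability tends to one. Finally, (A.1) and the law of large numbers show that $\|z\|$ is essentially bounded in every limit. $\square$

## Appendix B. Proof of Theorem 2(ii)

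Let $\mu$ be an HMFE, and let $\Pi$ solve (2) blockwise in $(\mathcal G_t)$. The processes $z,\dot z,p,\Pi$ are bounded. Constants $C$ below depend neither on $N$ nor on the step $h$.

**Step 1: finite signals.** Let $h$ be $T$ times a negative power of $2$, small enough that $g_l(m)\le-h^2$ for all $l$. Put $t_j=jh$. Let $\hat z_j$ be $z_{t_j}$ with each coordinate rounded down to a multiple of $h^2$. The signal
$$\xi_j=(\hat z_j,\{l:\theta_l<t_j\})$$
is $\mathcal G^\circ_{t_j}$-measurable and takes finitely many values.

Let $\hat p_t$ and $\hat\Pi_t$ be the conditional expectations of $p_t$ and $\Pi_t$ given $(\xi_j:t_{j+1}\le t)$. As $h\downarrow0$, these $\sigma$-fields increase to $\mathcal G^\circ_t$. For almost every $t$, the processes $p$ and $\Pi$ have almost surely no jump at $t$, so their values at $t$ are $\mathcal G_t^\circ$-measurable up to null sets. Martingale convergence gives
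$$\hat p\to p,\qquad\hat\Pi\to\Pi\qquad\text{in }L^2(dt\times d\mu).\tag{B.1}$$

**Step 2: a target for $g(z^N)$.** Let $y$ be linear between grid points, with $y(t_0)=y(t_1)=g(m)$ and
$$y_l(t_{j+2})=\begin{cases}\min(g_l(\hat z_j),-h^2),&\theta_l\ge t_j,\\ \max(g_l(\hat z_j),h^2),&t_{j-1}\le\theta_l<t_j,\\ g_l(\hat z_j),&\theta_l<t_{j-1}.\end{cases}$$
By (8), this value differs from $g_l(z_{t_j})$ by at most $Ch^2$ in the first and third cases. In the second case, which occurs for at most one $j$, the difference is at most $Ch$. Hence, for $\mu$-almost every path,
$$|\dot y|\le C,\qquad\dot y\to\tfrac{d}{dt}g(z)\quad\text{in }L^2(0,T)\text{ as }h\to0.\tag{B.2}$$

Moreover, $y_l\le-h^2$ on $[0,\theta_l]$. If $\theta_l+3h\le T$, then $y_l$ reaches $h^2$ by time $\theta_l+3h$. For any continuous path $z^N$, with $\theta^N$ given by (3), we therefore have
$$\|g(z^N)-y\|<h^2\quad\Longrightarrow\quad\theta_l\le\theta^N_l\le\theta_l+3h\ \text{ for all }l.\tag{B.3}$$
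On $[t_{j+1},t_{j+2})$, the triple $(\hat p,\hat\Pi,\dot y)$ is a function of $t$ and $\xi_0,\dots,\xi_j$. It is deterministic on $[0,t_1)$.

**Step 3: the strategies.** The agents evaluate $(\hat p,\hat\Pi,\dot y)$ at signals $\xi^N_j$, defined below and available at time $t_{j+1}$. Put
$$v_q(z,p,\eta)=-R_q^{-1}B_q^\top p+\Lambda_q(z)\big(\eta-\nabla g(z)(A_qz+f_q(z)-M_qp)\big).$$
Using the observed discrete state, every agent integrates
$$\dot{\tilde z}=A_{Q^N}\tilde z+f_{Q^N}(\tilde z)+B_{Q^N}v,\qquad v=v_{Q^N}(\tilde z,\hat p,\dot y),\qquad\tilde z_0=m.\tag{B.4}$$
By the definition of $\Lambda_q$, we have $g(\tilde z)=y$ whatever the path of $Q^N$. Also $|\tilde z|+|v|\le C$. Agent $i\in\mathcal I_k$ plays
$$u_i=v^k-R_{Q^N}^{-1}B_{Q^N}^\top\hat\Pi\,(x_i-\tilde z^k).\tag{B.5}$$
Thus $|u_i|\le C(1+|x_i|)$.

Under (B.5), the drift of $z^{N,1}$ can be computed from the path of $z^N$ and the earlier signals. Subtract its integral from $z^{N,1}-z^{N,1}_0$, multiply by $\sqrt{N_1}(D^1)^{-1}$, and call the first coordinate $\nu$. If nobody deviates, $\nu$ is a standard Wiener process.

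For each signal history of positive $\mu$-probability, fix a step function that maps the law $\mathcal N(0,h)$ to the conditional law of the next signal, with values in its support. Define $\xi^N_j$ by applying this function to $\nu(t_{j+1})-\nu(t_j)$.

If $\mu$ is deterministic, the signals are constants. Then $\nu$ is not needed and (B.5) is decentralized.

**Step 4: a deviation does not move the mean field.** Let agent $i\in\mathcal I_k$ use a strategy $u$, and call its state $x$. The cost of (B.5) is at most $C$, and $R>0$. It therefore suffices to consider strategies with $\mathbb E\int|u|^2dt\le C$, a class that includes (B.5). Gronwall's lemma gives $\mathbb E\|x\|^2\le C$.

The drift of $z^N-\tilde z$ is bounded by $C|z^N-\tilde z|+CN^{-1}|u-u_i|$, where $u_i$ is the prescribed control (B.5). Hence
$$\mathbb E\|z^N-\tilde z\|^2\le C/N.\tag{B.6}$$

Let $\nu^\circ$ be the normalized sum of the first coordinates of the $w_j$, $j\in\mathcal I_1\setminus\{i\}$. It is a standard Wiener process independent of $w_i$, and $\mathbb E\|\nu-\nu^\circ\|^2\le C/N$. Let $\xi$ be the signals generated from $\nu^\circ$. The step functions have finitely many discontinuities, so $\mathbb P(\xi^N\ne\xi)\to0$ for fixed $h$, uniformly in $i$ and $u$.

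Enlarge the probability space and, with an independent uniform variable, draw $(\theta,z)$ from $\mu(\cdot\,|\,\xi)$. Then $(\theta,z)$ has law $\mu$ and is independent of $(x(0),w_i)$. Let $(\mathcal K_t)$ be the usual augmentation of $\mathcal F_t\vee\mathcal G^\circ_t$. We need two facts.

- The process $w_i$ is a $\mathcal K$-Wiener process. Indeed, its increments after $t$ are independent of the $\sigma$-field generated by $\mathcal F_t$, $\nu^\circ$ and the uniform variable.
- Every $\mathcal G$-martingale is a $\mathcal K$-martingale. Indeed, the law of $(\theta,z)$ given $\mathcal F_{t_{j+1}}$ is $\mu(\cdot\,|\,\xi_0,\dots,\xi_j)$. For $t\in[t_j,t_{j+1})$ these signals are $\mathcal G^\circ_t$-measurable, so $\mathcal F_t$ and $(\theta,z)$ are independent given $\mathcal G^\circ_t$.

Write $o(1)$ for a quantity that vanishes when first $N\to\infty$ and then $h\to0$, uniformly in $i$ and $u$. By (B.3) and (B.6), with probability tending to one as $N\to\infty$, we have $\xi^N=\xi$ and $|\theta^N_l-\theta_l|\le3h$ for all $l$.

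The path $z$ solves (B.4) with $(Q,p,\frac d{dt}g(z))$ in place of $(Q^N,\hat p,\dot y)$. Gronwall's lemma, (B.1), (B.2) and (B.6) now give
$$\mathbb E\|z^N-z\|^2+\mathbb E\int_0^T\Big(1_{\{Q^N\ne Q\}}+|v+R_Q^{-1}B_Q^\top p|^2+|\hat\Pi-\Pi|^2\Big)dt=o(1).\tag{B.7}$$

**Step 5: comparison of costs.** Define $x^*$ by $x^*(0)=x(0)$ and
$$dx^*=(A_Qx^*+B_Qu^*+f_Q(z))dt+D\,dw_i,$$
$$u^*=-R_Q^{-1}B_Q^\top p^*,\qquad p^*=p^k+\Pi(x^*-z^k).$$
These processes have moments of all orders. Let $J^*$ be the cost (5) of $(x^*,u^*)$ with $(Q,z)$ in place of $(Q^N,z^N)$. It depends only on $\mu$ and $k$.

If $u$ is (B.5), then (B.7) and Gronwall's lemma show that $\|x-x^*\|$ and $u-u^*$ are $o(1)$ in $L^2$. Hence $J_i=J^*+o(1)$.

For general $u$, the integrand of (5) is convex in $(x,u)$ for fixed $(Q^N,z^N)$. Bound it below by its tangent at $(x^*,u^*)$, and do the same for the terminal cost. Since $x-x^*$ and $u-u^*$ are bounded in $L^2$, (B.7) allows us to replace $(Q^N,z^N)$ by $(Q,z)$ in the result. Thus
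$$J_i\ge J^*+\mathbb E\Big[p_T^{*\top}(x-x^*)(T)+\int_0^T\big((x^*-\Phi_Q(z))^\top P_Q(x-x^*)+u^{*\top}R_Q(u-u^*)\big)dt\Big]-o(1),\tag{B.8}$$
where we used $p^*_T=\bar P(x^*(T)-\bar\Phi(z_T))$.

The processes $\Pi$ and $w_i$ are independent, so their covariation vanishes. Equations (1), (2) and (7) then give, in $(\mathcal K_t)$,
$$dp^*\doteq-\big(A_Q^\top p^*+P_Q(x^*-\Phi_Q(z))\big)dt.$$
The difference $x-x^*$ is absolutely continuous, with derivative $A_Q(x-x^*)+B_Q(u-u^*)+e$, where
$$|e|\le C1_{\{Q^N\ne Q\}}(1+|x|+|u|)+C|z^N-z|.$$
Apply the product rule to $p^{*\top}(x-x^*)$ and use $R_Qu^*+B_Q^\top p^*=0$. The expectation in (B.8) equals $\mathbb E\int p^{*\top}e\,dt$. This is $o(1)$ by (B.7) and the Cauchy–Schwarz inequality.

No deviation therefore gains more than $o(1)$. Letting $h=h_N\to0$ slowly enough gives an asymptotic Nash sequence. By (B.7), it converges to $\mu$. $\square$

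## Appendix C. Proof of Theorem 3

Let $\pi_\rho$ be the radial projection onto the ball of radius $\rho\ge1$. Replace $f_q,\varphi_q,\bar\varphi$ by their compositions with $\pi_\rho$. Then $|Y|\le C_\rho$ on all of $\mathcal X$.

**Step 1: the truncated equations have a solution.** Take a grid $t_j=jh$. At each interior grid time, let every switching $l$ that has not yet occurred take place, independently, with probability $\min(1,g_l(z_{t_j})^+/h)$.

The histories $\omega=(Q_{t_0},\dots,Q_{t_j})$ form a finite tree. Attach to each history a vector $p_\omega$ with $|p_\omega|\le C_\rho$. Define $z$ along each branch by the forward equation in (7), using $p_\omega$ on $[t_j,t_{j+1})$. This determines all the transition probabilities.

Let $p'_\omega$ be the expectation of $Y_{t_j}$ for the chain started at $\omega$. The map $p\mapsto p'$ is continuous and preserves the bound, so Brouwer's theorem gives a fixed point.

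At this fixed point, $z$ and $Y$ are bounded and Lipschitz in time, uniformly in $h$. Hence condition (a) of Lemma A.2 holds with an error $O(h)$. We also have $g_l(z)\le O(h)$ on $[0,\theta_l]$, and $g_l(z_{\theta_l})>0$ if $\theta_l<T$. This gives (b). Letting $h\to0$ produces a bounded solution of the truncated equations (6)–(8).

**Step 2: a bound independent of $\rho$.** The truncated functions satisfy Assumption 3 with constants independent of $\rho$. To see this, write $z=\lambda z'$ with $|z'|=\rho$ and $\lambda>1$. The left side at $z$ equals its value at $z'$ plus $(\lambda-1)z'^\top\varphi_q(z')$. By Assumption 3 with $p=0$, this extra term is at least $-2C|z|$. The argument for $\bar\varphi$ is the same.

Fix $t$, write $\mathbb E_t=\mathbb E[\cdot|\mathcal G_t]$, and put $a^2=\mathbb E_t\int_t^T|p|^2_{M_Q}dr$. Gronwall's lemma in (7) and then in (6) gives
$$\mathbb E_t\sup_{r\ge t}(|z_r|+|Y_r|)\le C(1+|z_t|+a).\tag{C.1}$$
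The same bound holds for $\mathbb E_t|p_r|$ when $r\ge t$. By the product rule and Assumption 3,
$$z_t^\top p_t=\mathbb E_t\Big[z_T^\top\bar\varphi+\int_t^T\big(|p|_M^2+z^\top\varphi-p^\top f\big)dr\Big]\ge ca^2-C(1+|z_t|+a).$$
Hence $ca^2\le C(1+|z_t|)(1+|z_t|+a)$, and so $a\le C(1+|z_t|)$.

By (C.1), $|p_t|\le C(1+|z_t|)$. Equation (7) now gives $\|z\|\le C$, with $C$ independent of $\rho$. For $\rho>C$ the truncation is inactive, and the solution is an HMFE. The last assertion follows from Theorem 2(ii). $\square$

## Appendix D. Proof of Theorem 4

We pass to subsequences without relabelling. Let $\tau^N=\min_l\theta^N_l$. In this appendix $A,B,M,f,\varphi$ refer to the discrete state $\emptyset$.

**Step 1: fluctuations before the first switching.** Let $\tilde u_i(t,x_i)$ be the strategy of agent $i$ evaluated at the discrete path that stays at $\emptyset$. Let $\hat{\mathbb P}$ be the law on $[0,T]$ of the system with drifts $Ax_i+B\tilde u_i+f(z^N)$. It agrees with the true law $\mathbb P$ on $\mathcal F_{\tau^N}$.

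Replacing $f(z^N)$ by $f(\zeta)$, for a deterministic continuous path $\zeta$, makes the agents independent. The map $\zeta\mapsto\mathbb E^\zeta z^N$ is continuous by Girsanov's theorem and the moment bounds, and
$$|\mathbb E^\zeta z^N_t|\le C\Big(1+\int_0^t|\zeta|\,dr\Big).$$
It sends the set $\{|\zeta_t|\le Ce^{Ct}\}$ into a uniformly Lipschitz subset of itself. Schauder's theorem gives a fixed point $\zeta^N$, and we may assume that $\zeta^N\to z^*$ uniformly. Let $\tilde{\mathbb P}$ be the corresponding product law, and put
$$G^N=\sqrt N\,(z^N-\zeta^N).$$

Under $\tilde{\mathbb P}$ we have $\|x_i\|\le C(1+|x_i(0)|+\|w_i\|)$ and $\tilde{\mathbb E}|x_i(t)-x_i(r)|^4\le C|t-r|^2$. So $G^N$ is a normalized sum of independent, centred, uniformly sub-Gaussian processes. In particular,
$$\tilde{\mathbb E}\exp(c|G^N_t|^2)\le2$$
for some $c>0$. By Kolmogorov's criterion and Lyapunov's central limit theorem, a subsequence of $G^N$ converges to a continuous centred Gaussian process. Call its law $\mathbb Q$.

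The covariance of $\mathbb Q$ is positive definite at every $t>0$. Indeed, the law of $x_i(t)$ has relative entropy at most $C$ with respect to the nondegenerate Gaussian law of $x_i(0)+Dw_i(t)$. A set of Gaussian probability $\delta$ therefore has probability at most $(C+\log2)/\log(1/\delta)$. Applying this to thin slabs bounds the variance of $x_i(t)$ below in every direction, uniformly in $i$ and $N$.

We return to $\hat{\mathbb P}$ by a relative entropy estimate, in the manner of [12]. Let $H_t$ be the entropy of $\hat{\mathbb P}$ relative to $\tilde{\mathbb P}$ on $\mathcal F_t$. Girsanov's theorem and the entropy inequality give
$$H_t\le C\int_0^t\hat{\mathbb E}|G^N_r|^2dr\le C\int_0^t(H_r+\log2)\,dr.$$
Hence $H_T\le C$, and $G^N$ is tight under $\hat{\mathbb P}$. By lower semicontinuity of entropy, its limit $G$ has a law that is absolutely continuous with respect to $\mathbb Q$.

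**Step 2: the first switching is predictable.** Put $a^N_l=\sqrt Ng_l(\zeta^N)$. Every sequence of functions on $[0,T]$ has a hypo-convergent subsequence [19, Theorem 7.6]. So there are upper semicontinuous $a_l:[0,T]\to[-\infty,\infty]$ with two properties. First, $\limsup a_l^N(t_N)\le a_l(t)$ whenever $t_N\to t$. Second, for each $t$ there is such a sequence with $a_l^N(t_N)\to a_l(t)$. Since $g_l(m)<0$, we have $a_l=-\infty$ near $0$.

By Skorokhod's representation, assume that $G^N\to G$ almost surely under $\hat{\mathbb P}$. With $y_l(t)=\nabla g_l(z^*_t)G_t$, we have
$$\sqrt Ng_l(z^N)-a^N_l\to y_l\qquad\text{uniformly.}$$
Let $W=\max_l(a_l+y_l)$, and set
$$\tau^-=\inf\{t:W_t\ge0\}\wedge T,\qquad\tau^+=\inf\{t:W_t>0\}\wedge T.$$
The two properties of $a_l$ give
$$0<\tau^-\le\liminf\tau^N\le\limsup\tau^N\le\tau^+.$$

We claim that $\tau^-=\tau^+$ almost surely. If $\tau^-<\tau^+$, there is an $l$ such that $\max_I(a_l+y_l)=0$ for every sufficiently short closed interval $I$ containing $\tau^-$.

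Under $\mathbb Q$, the covariance function of $y_l$ is continuous. It is positive on the diagonal away from $0$, because $\nabla g_l\ne0$ by Assumption 2. We may thus restrict attention to the countably many rational intervals $I$ on whose square it is positive.

For such an $I$ and a fixed $r\in I$, write $y_l(t)=c(t)y_l(r)+y'(t)$. Here $c$ is positive and continuous on $I$, and $y'$ is $\mathbb Q$-independent of $y_l(r)$. Given $y'$, the maximum over $I$ is either always infinite or strictly increasing in the nondegenerate Gaussian variable $y_l(r)$. It therefore equals zero with $\mathbb Q$-probability zero. Absolute continuity proves the claim.

Now let $\Gamma^N=G^N_{\cdot\wedge\tau^N}$. The pair $(\Gamma^N,\tau^N)$ has the same law under $\mathbb P$ and $\hat{\mathbb P}$. Take a limit $(\theta,z,\Gamma)$ of $(\theta^N,z^N,\Gamma^N)$ under $\mathbb P$, and let $(\mathcal K_t)$ be the enlarged filtration of Lemma A.2.

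We have $z=z^*$ on $[0,\tau]$. Moreover, $\tau$ is the first time at which the continuous process $(t,\Gamma_t)$ enters the closed set
$$\{(t,x):\max_l(a_l(t)+\nabla g_l(z^*_t)x)\ge0\}\cup\{t=T\}.$$
Let $\sigma_j$ be the first time at which it comes within distance $1/j$ of this set. Then $\sigma_j<\tau$ and $\sigma_j\uparrow\tau$.

**Step 3: knowing $\tau$ does not change the control.** By Appendix A and Lemma A.2, equation (7) holds with $p_t=\mathbb E[Y_t|\mathcal K_t]$. Before $\tau$,
$$dp=-(A^\top p+\varphi(z^*))dt+d\mathfrak m$$
for a bounded martingale $\mathfrak m$. Call a process *deterministic before $\tau$* if it agrees on $[0,\tau)$ with a nonrandom function. By (7) and right-continuity, $Mp$ has this property.

Suppose that $Ep$ is deterministic before $\tau$ for a constant matrix $E$, say $Ep_t=\delta(t)$. Choose $t_1$ with $\mathbb P(\tau>t_1)>0$. Put $\sigma=\sigma_j\wedge t_1$, with $j$ so large that $\mathbb P(\sigma=t_1)>0$. The function
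$$t\mapsto\mathbb E[Ep_{t\wedge\sigma}]=\mathbb E[\delta(\sigma);\sigma<t]+\delta(t)\,\mathbb P(\sigma\ge t)$$
is Lipschitz. Solving for $\delta(t)$ shows that $\delta$ has bounded variation on $[0,t_1]$.

The martingale $E\mathfrak m_{t\wedge\sigma}$ differs from $\delta(t\wedge\sigma)$ by an absolutely continuous adapted process. It is therefore predictable and of finite variation, hence constant. Varying $j$ and $t_1$ shows that $E\mathfrak m$ is constant on $[0,\tau)$. Differentiating $Ep$ then shows that $EA^\top p$ is also deterministic before $\tau$.

By induction from $E=M$, the process $M(A^\top)^j\mathfrak m$ is constant on $[0,\tau)$ for every $j\ge0$. Variation of constants gives, for $t<\tau$,
$$Mp_t=Me^{A^\top(\tau-t)}p_{\tau-}+\int_t^\tau Me^{A^\top(r-t)}\varphi(z^*_r)\,dr.$$
By (6), the same identity holds with $Y$ in place of $p$.

The $\sigma$-field $\mathcal K_{\tau-}=\bigvee_j\mathcal K_{\sigma_j}$ makes $\tau$ measurable, and
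$$p_{\tau-}=\lim_j\mathbb E[Y_{\sigma_j}|\mathcal K_{\sigma_j}]=\mathbb E[Y_\tau|\mathcal K_{\tau-}].$$
Hence $Mp_t=M\mathbb E[Y_t|\mathcal K_{\tau-}]$ on $\{t<\tau\}$. The left side is deterministic there, so
$$Mp_t=M\,\mathbb E[Y_t\,|\,\tau]\qquad\text{on }\{t<\tau\}.\tag{D.1}$$

**Step 4: conditioning.** Under $\mu(\cdot\,|\,\tau=t_0)$, the $\sigma$-field $\mathcal G_t$ is trivial for $t<t_0$. By (D.1) and Fubini's theorem, (7) holds on $[0,t_0]$ for almost every $t_0$.

For later times, multiply $\chi$ in (A.5) by a bounded function of $\tau$ and by $1_{\{\tau<t\}}$. The product is still $\mathcal G^\circ_t$-measurable. Using countably many $\chi,t,t'$, we find that (A.5) holds for $t>t_0$ under almost every conditional law. As in Lemma A.2, this gives (7) on $[t_0,T]$.

Boundedness and (8) are almost sure properties, so they also pass to the conditional laws. $\square$

## Appendix E. Proof of Theorem 6

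Assumptions 1–3 hold, so an HMFE exists. Take any HMFE and put $V=-p$. Then $\dot z=V$, $dV\doteq(z-\Phi_Q)dt$ and $V_T=0$. The product rule gives
$$\cosh(T-t)V_t+\sinh(T-t)z_t=\mathbb E\Big[\int_t^T\cosh(T-r)\Phi_{Q_r}dr\,\Big|\,\mathcal G_t\Big].$$
For $t\ge\theta$ this reads $V_t=-\tanh(T-t)(z_t-\beta)$. For $t<\theta$ it reads
$$\cosh(T-t)V_t=(\alpha-z_t)\sinh(T-t)-(\alpha-\beta)\,\mathbb E[\sinh(T-\theta)\,|\,\mathcal G_t].\tag{E.1}$$

**The path.** Let $e=z-z^*$ and $\dot e=V-\dot z^*$. Since $\ddot z^*=z^*-\alpha+(\alpha-b)1_{\{t>t^*\}}$, the product rule gives
$$\mathbb E[e_\theta\dot e_\theta]=\mathbb E\int_0^\theta\big(\dot e^2+e^2-(\alpha-b)\,e\,1_{\{t>t^*\}}\big)dt.$$
For $t^*<t\le\theta$ we have $e=z-b\le0$. So the right side is at least $\mathbb E\int_0^\theta(\dot e^2+e^2)dt$.

If $\theta<T$, then $e_\theta=b-z^*_\theta\ge0$ and
$$\dot e_\theta=-\tanh(T-\theta)(b-\beta)-\dot z^*_\theta\le0.$$
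If $\theta=T$, then $\dot e_\theta=0$. The left side is therefore nonpositive. It follows that $z=z^*$ on $[0,\theta]$, and (8) gives $\theta\ge t^*$.

**The switching law.** Put
$$U=\sinh(T-\theta),\qquad y^*=\sinh(T-t^*),\qquad F(y)=\mu(U<y),$$
and note that $(\alpha-b)/(\alpha-\beta)=\gamma/(1+\gamma)$.

For $t^*\le t<\theta$ we have $V_t=0$ and $z_t=b$. Integrate (E.1) over $\{\theta>t\}$ and set $y=\sinh(T-t)$. This gives $\mathbb E[U;U<y]=\frac\gamma{1+\gamma}yF(y)$, or equivalently
$$\int_0^yF(r)\,dr=\frac{yF(y)}{1+\gamma},\qquad0<y\le y^*.$$
Hence $F(y)=F(y^*)(y/y^*)^\gamma$.

Letting $t\uparrow t^*$ in the expectation of (E.1) gives $\mathbb EU=\frac{\gamma}{1+\gamma}y^*$. Therefore $\int_0^{y^*}F\,dr=y^*/(1+\gamma)$, and so $F(y^*)=1$. This proves (9). Since $z$ is a function of $\theta$, the HMFE is unique.

**The finite games.** Existence and convergence of asymptotic Nash sequences follow from Theorem 2. If the last assertion failed for some $\kappa$, there would be a decentralized asymptotic Nash sequence. Corollary 5 would then give a deterministic HMFE, contradicting uniqueness and (9). $\square$
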